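# Attention Head Specialization with Any Number of Heads: A Proof of the Phase Transitions and of Their Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heads of an attention layer take on different roles once enough data is available. Catteau, Duranthon and Zdeborová recently described this as a phase transition of the empirical risk minimizer in a solvable model. Their description assumes replica symmetry and a bounded number of heads. We remove both assumptions in two regimes of sufficiently large regularization, which contain the transition. The number of heads may grow arbitrarily fast with the dimension. For sequences of 4 to 10 tokens, we prove that specialization is a second-order transition, with a threshold that does not depend on the number of heads at fixed total regularization. This range cannot be extended upward: from 11 tokens on, strong signals and enough heads make the transition first order, and linear stability no longer locates it. Finally, we prove a cascade of transitions in which $H$ heads recover as many as $H-1$ features.

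## 1 Introduction

Trained transformers divide their work among attention heads, some of which track syntax while others copy tokens (Clark et al., 2019; Olsson et al., 2022). The training objective treats all heads alike, so this division breaks a symmetry. One would like to know how much data it requires, and whether it sets in gradually or at once.

Catteau, Duranthon and Zdeborová (2026), hereafter CDZ, study these questions in single-location regression. Their Result 3.1 describes the global minimizer of the empirical risk by self-consistent equations. Solving these numerically, they find second-order specialization transitions at large regularization. The equations are derived by the replica method, assuming replica symmetry and $H=\Theta(1)$ heads.

A proof cannot rest on convexity of the risk in the weights, since a strictly convex risk would keep all heads equal. We use two weaker properties. The risk is convex in the distribution of the heads. In the regimes we treat, it is also strongly convex in the directions orthogonal to the planted features, on a set containing all minimizers. Both properties survive the transition and hold uniformly in $H$.

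**Main contributions.**

- We prove the characterization of CDZ in these regimes, without assuming replica symmetry or any stability property of its solutions, and extend it to every sequence $H=H(D)$ (Sec. 3).
- We prove a second-order transition for sequence lengths $4\le L\le10$, at any strength of the feature that drives it. For an even or diverging number of heads, exactly two clusters form (Sec. 4).
- We prove two behaviors absent from the phase diagrams of CDZ: a first-order transition for $L\ge 11$, and the recovery of more than $\lfloor H/2\rfloor$ features (Sec. 4).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbf 1$ for the all-ones vector and $W_2$ for the Wasserstein distance. The softmax on $\mathbb R^L$ is $s$, with Jacobian $J=\operatorname{diag}(s)-ss^\top$. "With high probability" (w.h.p.) refers to $D\to\infty$.

### Related works

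**Non-convex empirical risk minimization.** Vilucchio et al. (2025) prove the replica formula for a single weight vector under a stability condition on its solution. Asgari et al. (2025) and Montanari and Saeed (2026) locate local minima by the Kac–Rice formula. Montanari and Zhou (2026) study replica symmetry breaking and algorithmic thresholds. These works keep the number of weight vectors fixed. We identify minimizers by approximate message passing, following Bolthausen (2014) and Donoho and Montanari (2016). Celentano et al. (2023) combine this method with local convexity, and Cui (2024) gives the iteration for sequence models.

**Wide layers.** Convexity in the distribution of the units, and the resulting optimality test on a single unit, come from the theory of wide networks (Bach, 2017; Chizat and Bach, 2018; Mei et al., 2018). Petit et al. (2026) apply that theory to attention. Here we use it with a sample size proportional to the dimension.

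**Specialization transitions.** The task is due to Marion et al. (2025). Sagitova et al. (2026) introduced its multi-head form and expanded the population loss to study online learning. They observed that heads learn signed sums of features, a pattern that reappears in our cascade. For committee machines, see Aubin et al. (2018) and the Landau analysis of Afanah and Rosenow (2026). Lavie et al. (2026) find a first-order transition in a Bayesian theory of one copy head.

## 2 Single-location regression model

**Data model.** The matrix of features $K^*\in\mathbb R^{F\times D}$ has independent standard Gaussian entries. A sequence $X\in\mathbb R^{L\times D}$ consists of independent $\mathcal N(0,I_D)$ tokens, one of which, at a uniform position, is shifted by $K^{*\top}\theta/\sqrt D$ with $\theta\sim P_\theta$. That token is the label $y$. We consider the two examples of CDZ.

- In the *Gaussian model*, the $\theta_f\sim\mathcal N(0,\nu_f)$ are independent, with $\nu_1\ge\dots\ge\nu_F$. We set $\star=1$ and $\eta=0$.
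- In the *flipping spike model*, $\theta=(\sqrt{\nu_1},\pm\sqrt{\nu_2})$ with a uniform sign. We set $\star=2$ and $\eta=\sqrt{\nu_1}$.

Feature $\star$ drives specialization, and we write $\nu=\nu_\star>0$.

**Multi-head attention and empirical risk.** For $K\in\mathbb R^{H\times D}$ with rows $k_h$, let
$$f_K(X)=\frac1H\sum_{h=1}^H s\Big(\frac{Xk_h}{\sqrt D}\Big)^{\!\top}X,\qquad \mathcal L(K)=\sum_{\mu=1}^N\frac{|y_\mu-f_K(X_\mu)|^2}{2D}+\frac\lambda2\|K\|_F^2 .$$
Let $\hat K$ be any global minimizer of $\mathcal L$. Its errors $\mathcal E_{\rm train}$ and $\mathcal E$ are the averages of $|y-f_{\hat K}(X)|^2/(2D)$ over the training set and over a new sequence. Its overlaps are $m_D=\hat KK^{*\top}/D$ and $q_D=\hat K\hat K^\top/D$. We write $\rho_D$ for the empirical distribution of the rows of $m_D$.

**High-dimensional limit.** We let $D\to\infty$ with $N/D\to\alpha>0$, keeping $L$, $F$, $P_\theta$ and the total regularization $\gamma=H\lambda$ fixed. The sequence $H=H(D)$ is arbitrary. Constant $H$ gives the limit of CDZ. We set
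$$\varepsilon=\frac1\gamma,\qquad a=\frac\alpha\gamma,\qquad p=\frac1L,\qquad \sigma_2=p(1-p)(1-2p),\qquad a_*=\frac1{\sigma_2\nu}.$$

## 3 Asymptotic characterization of the empirical risk

We work in either of two regimes. Each comes with a radius $R$ and a bound $b$.

- **(A)** $L\ge2$, $P_\theta$ is any law with finite second moment, and $\gamma\ge(1+\sqrt{\alpha L})^2$. Here $b=1+\sqrt{\alpha L}$ and $R\ge2\sqrt a$ is arbitrary.
- **(B)** $4\le L\le10$, $P_\theta$ is one of the two examples, and $\max(\varepsilon,\eta,a-a_*)\le\varepsilon_0$. Here $b=3$, $R$ is any sufficiently small number, and $\varepsilon_0=\varepsilon_0(R,L,F,\nu)>0$ is sufficiently small.

For $Z\in\mathbb R^{L\times H}$ with columns $Z_h$, define
$$r(Z)=e_1-\frac1H\sum_hs(Z_h),\qquad \ell(Z)=\tfrac12|r(Z)|^2,\qquad \phi(Z)_h=J(Z_h)\,r(Z).$$
For a map $f$ between such matrices, let $(\operatorname{div}f)_{kh}=\sum_{i\le L}\partial f_{ih}/\partial Z_{ik}$.

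Fix $m\in\mathbb R^{H\times F}$. The unknowns are two $H\times H$ matrices $S\succeq0$ and $W$. Let $Y=e_1\theta^\top+Y^0$, where $Y^0\in\mathbb R^{L\times F}$ is standard Gaussian. Let $\Xi\in\mathbb R^{L\times H}$ be independent of $Y$, with independent $\mathcal N(0,S)$ rows. Define $\Omega$, $Z$ and $\Gamma$ by
$$\Omega=Ym^\top+\Xi,\qquad Z=\Omega+\varepsilon\,\phi(Z)W,\qquad \Gamma(\Omega)=\phi(Z).\tag{1}$$
The self-consistent equations at fixed $m$ are
$$(I-a\,\mathbb E\operatorname{div}\Gamma)\,W=I,\qquad S=\varepsilon a\,W^\top\mathbb E[\Gamma^\top\Gamma]\,W.\tag{2}$$
A solution is *admissible* if $W$ is symmetric positive definite with absolute column sums at most $b$. It determines
$$q=mm^\top+S,\qquad\bar{\mathcal E}=\mathbb E\,\ell(\Omega),\qquad \bar{\mathcal E}_{\rm train}=\mathbb E\,\ell(Z),\qquad \Phi=a\,\bar{\mathcal E}_{\rm train}+\frac{\operatorname{Tr}q}{2H}.\tag{3}$$
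Let $\mathcal P$ be the set of probability measures on the closed ball $B_R\subset\mathbb R^F$, and $\mathcal P_H$ the subset of empirical measures of $H$ points.

**Result 3.1.** *Assume (A) or (B).*

1. *For every $H$ and every $m$ with rows in $B_R$, equations (2) have an admissible solution, and the quantities (3) do not depend on its choice. The last three depend only on the empirical distribution of the rows of $m$. They extend to $W_2$-Lipschitz functions on $\mathcal P$, and $\Phi$ is convex on $\mathcal P$.*

2. *For every sequence $H(D)$, the following tend to zero in probability:*
$$\frac{\mathcal L(\hat K)}{\gamma D}-\min_{\mathcal P_H}\Phi,\qquad \Phi(\rho_D)-\min_{\mathcal P_H}\Phi,\qquad \frac{\|q_D-q(m_D)\|_F}H,$$
$$\mathcal E-\bar{\mathcal E}(\rho_D),\qquad \mathcal E_{\rm train}-\bar{\mathcal E}_{\rm train}(\rho_D).$$
*If $H(D)\to\infty$, one may replace $\mathcal P_H$ by $\mathcal P$.*

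3. *For fixed $H$, every minimizer of $\Phi$ on $\mathcal P_H$ satisfies*
$$m^\top=a\,\mathbb E[\theta\,e_1^\top\Gamma]\,W.\tag{4}$$
*With $V=W/\lambda$, equations (2) and (4) are those of Result 3.1 of CDZ, and (3) gives their errors.*

Part 2 says which solution of the replica equations describes the global minimizer. It also shows that the limiting minimum is the same however fast $H$ diverges. The proof, in App. A, shows in addition that $q_{hh}+q_{kk}-2q_{hk}=0$ whenever $m_h=m_k$. In these regimes, heads therefore cannot differ without specializing.

## 4 Head-specialization phase transitions

We call the heads *specialized* if the variance of $\rho_D$ is w.h.p. bounded below by a positive constant. We call feature $f$ *recovered* if the same holds for $\int m_f^2\,d\rho_D$. The proofs for this section are in App. B.

**A second-order transition for short sequences.** Write a point of $\mathbb R^F$ as $(x,y)$, where $x$ is coordinate $\star$.

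**Result 4.1.** *Let $4\le L\le10$ and $\nu>0$. In the Gaussian model, assume $\nu_f<\nu_1$ for $f>1$. There is $c>0$ such that, for all large $\gamma$ and small $\eta$, there is a threshold*
$$\alpha_c=\gamma\Big[\frac{L^3}{\nu(L-1)(L-2)}+O(\varepsilon+\eta)\Big]$$
*with the following properties, for $\alpha\le\gamma(a_*+c)$ and every sequence $H(D)\ge2$.*

1. *If $\alpha\le\alpha_c$, then $\rho_D$ converges in probability to a point mass $\delta_{(0,y)}$. If $\alpha>\alpha_c$, the heads are specialized and feature $\star$ is recovered.*

2. *Suppose that $H$ is even or tends to infinity. Then $\rho_D\to\frac12(\delta_{(x,y)}+\delta_{(-x,y)})$ in probability, where $x(\alpha)\ge0$ and $y(\alpha)$ do not depend on $H$. As $\alpha\downarrow\alpha_c$, we have $x^2\sim c'(\alpha-\alpha_c)$ with $c'>0$. The limiting test error is continuous at $\alpha_c$, and its right derivative there is strictly smaller than its left derivative.*

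3. *The threshold satisfies the linear stability criterion of CDZ,*
$$\alpha\nu\; e_-^\top\,\mathbb E\Big[\frac{\partial Z_{1:}}{\partial\Omega_{1:}}-I\Big]e_-=1,\qquad e_-=\tfrac1{\sqrt2}(1,-1)^\top,$$
*evaluated on the unspecialized solution with two heads.*

Just above the threshold, two heads are thus optimal among layers of every width.

**A first-order transition for long sequences.** At $K=0$ the limiting test error is $\ell(0)=(1-p)/2$.

**Result 4.2.** *Fix $H\ge2$ and $L\ge11$ such that*
$$H(L^2-12L+12)>6(L-2).\tag{5}$$
*In the Gaussian model, fix the ratios $\nu_f/\nu$. There are $c>0$ and $\omega\in(0,1)$ such that, for all large $\nu$ and $\gamma$ and small $\eta^2/\nu$, there is $\alpha_c\in(0,\omega\gamma a_*)$ with the following properties.*

1. *For $\alpha<\alpha_c$, $\rho_D$ converges in probability to a point mass, and the limiting test error is at least $\ell(0)-c$.*
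2. *For $\alpha_c<\alpha\le\omega\gamma a_*$, the heads are specialized and w.h.p. $\mathcal E\le\ell(0)-2c$.*
3. *The unspecialized solution is a nondegenerate local minimum of $m\mapsto\Phi$ for all $\alpha\le\omega\gamma a_*$.*

The test error therefore jumps while the unspecialized solution is still stable. Condition (5) holds for every $H\ge2$ when $L\ge14$. For $L=11,12,13$ it requires $H\ge55,6,3$ respectively. In particular, Result 4.1 fails for every $L\ge11$. The figures of CDZ use $L=5$ and $L=10$.

**A cascade beyond one feature per pair of heads.** The solutions studied by CDZ recover at most $\lfloor H/2\rfloor$ features. For features of comparable strength, the global minimizer can recover more.

**Result 4.3.** *Let $4\le L\le10$, and take the Gaussian model with $\nu_f=\nu(1-\kappa d_f)$, where $\kappa>0$ and $0=d_1<\dots<d_F$. Fix $H$, either even with $H\ge2F$, or a power of two with $H>F$. For a constant $\beta>0$ depending on $L$ and $\nu$, set*
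$$t_f=d_f+\beta\sum_{j<f}(d_f-d_j).$$
*Let $\alpha=\gamma a_*(1+\kappa t)$, where $t$ ranges over a compact set avoiding $t_1,\dots,t_F$. If $\kappa$ and $\varepsilon/\kappa^2$ are small enough, then $(m_D)_{:f}\to0$ in probability for $t<t_f$, and feature $f$ is recovered for $t>t_f$.*

The overlaps thus undergo $F$ separate transitions, from the strongest feature to the weakest. For example, four heads recover three features.

## 5 Discussion and conclusion

In the regimes studied here, the replica-symmetric description is exact for any number of heads, and specialization is a non-analyticity of the global minimizer. The boundary between 10 and 11 tokens comes from the softmax itself. At uniform attention, the fourth derivative of an attention weight in its own logit is $\sigma_2(1-12p(1-p))$, which changes sign there.

Our results do not cover the whole phase diagram. They exclude low regularization, where CDZ find heads that differ without specializing and where replica symmetry may fail. Regime (B) extends only a limited distance past the first threshold. Its constants are not explicit, so we do not certify the particular parameter values simulated by CDZ.

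## A Proof of Result 3.1

### A.1 Setting and notation

Permute the tokens so that the relevant one comes first. Rotate $\mathbb R^D$ so that $K^*/\sqrt D=(T,0)$, where $T=(K^*K^{*\top}/D)^{1/2}\to I_F$. Then $X_\mu=(Y_\mu,G_\mu)$ with $Y_\mu=e_1(T\theta_\mu)^\top+Y^0_\mu$. The $G_\mu$ stack into an independent standard Gaussian matrix $G\in\mathbb R^{NL\times D'}$, where $D'=D-F$. Write $w_h=k_h/\sqrt D=(m_h,v_h)$ and $M=\gamma D$, so that $N/M\to a$.

We allow positive head weights $\pi_h$ with sum one, and replace each average $\frac1H\sum_h$ by $\sum_h\pi_h$. For families indexed by heads, let $\|Z\|_\pi^2=\sum_h\pi_h|Z_h|^2$ and $\|Z\|_\infty=\max_h|Z_h|$. Let $\|W\|_1$ be the largest absolute column sum. Symmetry and positivity of $W$ now refer to the map $Z\mapsto ZW$ and the inner product of $\|\cdot\|_\pi$. For symmetric $W$, this map has norm at most $\|W\|_1$ in both norms.

Let $r_\mu(w)=e_1-\sum_h\pi_hs(X_\mu w_h)$ and $r_0=e_1-p\mathbf 1$. Define the reduced risk and the potential seen by one head:
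$$\mathcal R(w)=\frac1{2M}\sum_\mu|r_\mu(w)|^2+\frac12\|w\|_\pi^2,\qquad U_w(x)=\frac{|x|^2}2-\frac1M\sum_\mu\langle r_\mu(w),s(X_\mu x)-p\mathbf 1\rangle .$$
For two configurations $(\pi,w)$ and $(\pi',w')$, expanding the square gives
$$\mathcal R(w')-\mathcal R(w)=\sum_h\pi'_hU_w(w'_h)-\sum_h\pi_hU_w(w_h)+\frac1{2M}\sum_\mu|r_\mu(w')-r_\mu(w)|^2.\tag{6}$$

In $\mathcal R$ and $U$ we set $T=I$. The exact risk $\hat{\mathcal R}=\mathcal L/M$ and its potential $\hat U$ keep $T$, and use the inner product $X_\mu X_\mu^\top/D$ in the $\mu$-th term. They also satisfy (6). Since $\frac1N\sum_\mu\|X_\mu X_\mu^\top/D-I\|\to0$, the exact and reduced quantities differ by $o(1)$ in probability, uniformly over $H$ and bounded heads. The same holds for both errors.

Constants $c,C$ never depend on $H$, $\pi$ or $D$. In regime (B) we assume $a\le2a_*$ and $\varepsilon,\eta,R\le1/2$, and throughout App. A the constants depend only on $L,F,\nu$.

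We use two standard bounds for an $n\times n'$ standard Gaussian matrix $\mathsf G$. First, $\|\mathsf G\|\le\sqrt n+\sqrt{n'}+t$ with probability at least $1-e^{-t^2/2}$. Second, $\|\mathsf G^\top\mathsf G-nI\|\le C(\sqrt{nn'}+n')$ with probability tending to one as $n'\to\infty$. In particular, w.h.p.
$$\frac1M\sum_\mu|X_\mu x|^2\le C|x|^2\quad\text{for all }x\in\mathbb R^D.\tag{7}$$

### A.2 Softmax estimates

Let $A(z,r)=\nabla_z^2\langle r,s(z)\rangle$.

**Lemma A.1.** *For $r\in[-1,1]^L$, we have $\|J\|\le1/2$, $\|A(z,r)\|\le1/\sqrt3$ and $\operatorname{Tr}A(0,r)=0$. The derivative $\mathrm d\phi$ is self-adjoint for $\|\cdot\|_\pi$, and has norm at most $5/6$ in both norms.*

*Proof.* View vectors in $\mathbb R^L$ as random variables under $s(z)$. Then
$$u^\top Ju=\operatorname{Var}(u),\qquad u^\top Au=\mathbb E[(r-\mathbb Er)(u-\mathbb Eu)^2].$$
The range of $u$ has length $o\le\sqrt2|u|$. By convexity, its variance and fourth central moment are at most those of the law on the two endpoints with the same mean, hence at most $o^2/4$ and $o^4/12$. Cauchy–Schwarz gives the bound on $A$. The trace vanishes because $\sum_i(\delta_{ij}-p)^2$ does not depend on $j$. Finally,
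$$\mathrm d\phi[Z']_h=A(Z_h,r)Z'_h-J(Z_h)\sum_k\pi_kJ(Z_k)Z'_k,\tag{8}$$
and $1/\sqrt3+1/4<5/6$. ∎

Adding $t$ to a logit changes its attention weight from $u$ to $ue^t/(1-u+ue^t)$. Averaging over $\pm t$ gives $u+\chi_t(u)$, where
$$\chi_t(u)=\frac{u(1-u)(1-2u)}{2u(1-u)+(\cosh t-1)^{-1}}.\tag{9}$$
The next inequality gives global control of the population loss for short sequences.

**Lemma A.2.** *Let $4\le L\le10$. There is $c>0$ such that, for every random $u\in[0,1]$ with mean $p$ and every $t\in\mathbb R$,*
$$\mathbb E\chi_t(u)\le\tfrac12\sigma_2t^2-c\min(t^2,t^4).$$

*Proof.* Set $z=1-2u$, $z_0=1-2p$, $k=\tanh^2(t/2)$ and $k_0=(2z_0-1)/z_0^2\in[0,1)$. Then
$$2\chi_t=\frac{kz(1-z^2)}{1-kz^2}=z-(1-k)f(z),\qquad f(z)=\frac z{1-kz^2}.$$

*Case $k\le k_0$.* For $z\in[-1,1]$,
$$f(z)-f(z_0)-f'(z_0)(z-z_0)=\frac{k(z-z_0)^2\,(2z_0+z+kz_0^2z)}{(1-kz^2)(1-kz_0^2)^2}\ge0.$$
Hence $\mathbb E\chi_t(u)\le\chi_t(p)$. Comparing Taylor coefficients gives $(\cosh t-1)(1-t^2/12)\le t^2/2$. By (9),
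$$\chi_t(p)\le\frac{\sigma_2t^2/2}{1+\big(p(1-p)-\frac1{12}\big)t^2},$$
and $p(1-p)>1/12$ because $L\le10$.

*Case $k\ge k_0$.* Let $j=\sqrt{1-k}=\operatorname{sech}(t/2)$. We have
$$(1-j)(1-kz^2)-2kz(1-z)=(1-j)\big(1-(1+j)z\big)^2\ge0.$$
So $\chi_t\le(1+z)(1-j)/4$, and $\mathbb E\chi_t(u)\le h(t):=(1+z_0)(1-j)/4$. At $k=k_0$ we have $(1+j)z_0=1$, so $h(t)=\chi_t(p)$ there. The ratio $h(t)/t^2$ is strictly decreasing for $t>0$, because $h'(t)/t$ is.

For $L\ge5$ we have $k_0>0$, and the two cases give the claim. For $L=4$ we have $k_0=0$, and the claim follows from this monotonicity and $h(t)=\frac12\sigma_2t^2\big(1-\frac5{48}t^2+O(t^4)\big)$. ∎

For $x=(m,v)\in\mathbb R^D$, let $\psi(x)=\mathbb E\,s_1(Xx)-p$ and $u_0(x)=\frac12|x|^2-a\psi(x)$. Suppose $\eta=0$ and $4\le L\le10$. Then $\psi(x)=\mathbb E\chi_{\theta\cdot m}(u)$, where $u$ is the attention weight without the signal. It is independent of $\theta$ and has mean $p$ by exchangeability. With $\tau=\sum_f\nu_fm_f^2\le\nu|x|^2$, we get on bounded sets
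$$\psi(x)=\tfrac12\sigma_2\tau+O(|x|^4),\qquad\psi(x)\le\tfrac12\sigma_2\tau-c\tau^2 .\tag{10}$$
At $a=a_*$ this yields $u_0\ge\frac12(|x|^2-\tau/\nu)+c\tau^2\ge c'|x|^4$. Since $u_0$ is affine in $a$, on bounded sets
$$u_0(x)\ge c|x|^4-C(a-a_*)_+|x|^2.\tag{11}$$
A nonzero $\eta$ changes $u_0$ by $O(\eta)$.

### A.3 Localization and convexity

**Lemma A.3.** *There is $\zeta>0$ such that w.h.p., for every $H$ with uniform weights, every $w$ with $\hat{\mathcal R}(w)\le\min\hat{\mathcal R}+\zeta/H$ satisfies $\|w\|_\infty\le0.9R$.*

*Proof.* Let $w'$ be $w$ with head $h$ set to zero. By (6), $\hat U_{w'}(w_h)\le\zeta$. Since $|r_\mu|\le\sqrt2$ and $|s-p\mathbf 1|\le1$,
$$|w_h|^2\le2\sqrt2\,a+2\zeta+o(1).$$
This settles (A), with $\zeta=a/20$.

In (B), all heads now lie in a fixed ball, on which $U_0$ and $u_0$ are $C$-Lipschitz. Take a $\zeta$-net of this ball of size $(C/\zeta)^D$. At each of its points, Hoeffding's inequality bounds the probability that $|U_0-u_0|>\zeta$ by $2e^{-c\zeta^2D/\varepsilon}$. If $\varepsilon_0$ is small in terms of $\zeta$, a union bound and (11) give $\hat U_0(x)\ge c|x|^4-C\zeta$ on the ball.

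Apply (6) at the zero configuration. It gives $\zeta\ge\frac1H\sum_h\hat U_0(w_h)$, so $\|w\|_\pi\le C\zeta^{1/4}$. By (7), $|\hat U_{w'}-\hat U_0|\le C\zeta^{1/4}+o(1)$ on the ball. Then $\hat U_{w'}(w_h)\le\zeta$ implies $|w_h|^4\le C\zeta^{1/4}$. Choose $\zeta$ small in terms of $R$. ∎

Let $\mathcal B=\{(m,v):|m|\le R,\ |v|\le R\}$.

**Lemma A.4.** *W.h.p., for every configuration $w$ with heads in $\mathcal B$, the function $U_w$ is $\frac13$-strongly convex in $v$ on $\mathcal B$.*

*Proof.* The second derivative at $x$ along a unit vector $u\in\mathbb R^{D'}$ is $1-\Sigma$, where
$$\Sigma=\frac1M\sum_\mu(G_\mu u)^\top A_\mu G_\mu u,\qquad A_\mu=A(X_\mu x,r_\mu(w)).$$
In (A), $\|G\|^2/M\le1+o(1)$, so $\Sigma\le1/\sqrt3+o(1)<2/3$.

In (B), compare $A_\mu$ with $A_0=A(0,r_0)$. Diagonalize $A_0$, which is traceless, and apply the second Gaussian bound to each of the $L$ resulting $N\times D'$ matrices. The contribution of $A_0$ to $\Sigma$ is at most $C\sqrt\varepsilon$.

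By (7), $\frac1M\sum_\mu\|A_\mu-A_0\|^2\le CR^2$. So the set $\mathcal I$ of samples with $\|A_\mu-A_0\|>\sqrt R$ has size at most $CRM$. The other samples contribute at most $C\sqrt R$. There are at most $e^{CMR\log(1/R)}$ possible sets $\mathcal I$. By the first Gaussian bound, w.h.p. all the corresponding submatrices satisfy
$$\|G_{\mathcal I}\|^2/M\le C\big(R\log(1/R)+\varepsilon\big).$$
Therefore $\Sigma\le C(\sqrt\varepsilon+\sqrt R)<2/3$. ∎

We work on these events from now on. By (6), $\mathcal R$ is $\frac13$-strongly convex in $v$ for $\|\cdot\|_\pi$. Let $v(m)$ be its unique minimizer subject to $\|v\|_\infty\le R$, and let $\Phi_D(m)$ be the minimum.

The optimality conditions say that each $v_h(m)$ minimizes $U_w(m_h,\cdot)$. Hence heads with equal $m_h$ have equal $v_h$, and splitting a head into copies changes nothing. So $\Phi_D$ and the two errors of $(m,v(m))$ depend only on $\rho=\sum_h\pi_h\delta_{m_h}$.

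By (7) and Lemma A.1, the gradient of $\mathcal R$ is $C$-Lipschitz for $\|\cdot\|_\pi$. Strong convexity then gives
$$\|v(m)-v(m')\|_\pi\le C\|m-m'\|_\pi.\tag{12}$$
Take for $\pi$ the weights of an optimal coupling of two finitely supported measures. Then (12) shows that $\Phi_D$ and both errors are $W_2$-Lipschitz, uniformly in $D$.

### A.4 Solving the self-consistent equations

If $\|W\|_1\le b$, the equation for $Z$ in (1) is a contraction, since $\frac56\varepsilon b<1$. Writing $\mathsf W$ for right multiplication by $W$, we have
$$\mathrm d\Gamma=\sum_{j\ge0}\varepsilon^j\,\mathrm d\phi\,(\mathsf W\,\mathrm d\phi)^j.$$
For symmetric $W$, this operator is self-adjoint, with norm at most $k_\Gamma=\frac56/(1-\frac56\varepsilon b)$ in both norms. Hence $\operatorname{div}\Gamma$ is symmetric and $\|\operatorname{div}\Gamma\|_1\le Lk_\Gamma$.

**Lemma A.5.** *Equations (2) have an admissible solution. Every such solution has $S_{hh}<R^2$. Moreover,*
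$$\alpha L(\varepsilon bk_\Gamma)^2<1.\tag{13}$$

*Proof.* Consider the compact convex set where $S\succeq0$, $S_{hh}\le\varepsilon ab^2/2$, and $W$ is symmetric positive semidefinite with $\|W\|_1\le b$. We apply Brouwer's theorem to
$$(S,W)\mapsto\big(\varepsilon aW^\top\mathbb E[\Gamma^\top\Gamma]W,\ (I-a\,\mathbb E\operatorname{div}\Gamma)^{-1}\big).$$
The bound on $S$ follows from $|\phi_h|^2\le1/2$, and $\varepsilon ab^2/2<R^2$ in both regimes. It remains to check the second component.

In (A), $\varepsilon b^2\le1$ and $\alpha L=(b-1)^2$. Hence $\varepsilon bk_\Gamma<1/(b-1)$, which gives both (13) and $aLk_\Gamma<1-1/b$. The inverse is therefore positive definite, with norm at most $b$.

In (B), the left side of (13) is $O(\varepsilon)$. By (8),
$$I-a\operatorname{div}\phi(0)=I+j\,\pi\mathbf 1^\top,\qquad j=a\operatorname{Tr}\big(J(0)^2\big).$$
Its inverse $I-\frac j{1+j}\pi\mathbf 1^\top$ has $\|\cdot\|_1$-norm at most 2. Column $h$ of $\operatorname{div}\Gamma-\operatorname{div}\phi(0)$ has absolute sum at most $C(\varepsilon+|Z_h|+\sum_k\pi_k|Z_k|)$. Taking expectations,
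$$a\|\mathbb E\operatorname{div}\Gamma-\operatorname{div}\phi(0)\|_1\le C(R+\sqrt\varepsilon)\le\tfrac16.$$
The perturbed inverse is thus positive definite, with norm at most 3. ∎

### A.5 Message passing at fixed overlaps

We use state evolution in the following form. It is Theorem 1 of Gerbelot and Berthier (2023), with matrix-valued iterates as in their Sec. 3.3, applied conditionally on the $Y_\mu$.

Fix $H$. Let $f(Y,\Xi)\in\mathbb R^{L\times H}$ be bounded, with bounded first and second derivatives. Let $v^0\in\mathbb R^{D'\times H}$ be independent of the data, with $v^{0\top}v^0\to S_{00}$. Set $f^{-1}=0$ and
$$\Xi^t=Gv^t-f^{t-1},\qquad f^t_\mu=f(Y_\mu,\Xi^t_\mu),\qquad v^{t+1}=\frac1{D'}\Big(G^\top f^t-v^t\sum_\mu\operatorname{div}f(Y_\mu,\Xi^t_\mu)\Big).$$
Then $v^{t\top}v^{t'}\to S_{tt'}$ in probability. Averages over $\mu$ of pseudo-Lipschitz functions of order two of $(Y_\mu,\Xi^0_\mu,\dots,\Xi^t_\mu)$ converge to their expectations under a limit law. Under that law, the $\Xi^t$ are centered, jointly Gaussian and independent of $Y$. Their rows are independent, with covariances
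$$S_{0,t+1}=0,\qquad S_{t+1,t'+1}=\alpha\,\mathbb E[f(Y,\Xi^t)^\top f(Y,\Xi^{t'})].$$

**Lemma A.6.** *Fix $H,\pi,m$ and an admissible solution. Let $Z_\mu=Y_\mu m^\top+G_\mu v(m)$. In probability,*
$$v(m)^\top v(m)\to S,\qquad\frac1N\sum_\mu\ell(Z_\mu)\to\mathbb E\,\ell(Z),\qquad\frac1N\sum_\mu Y_\mu^\top\phi(Z_\mu)\to\mathbb E[Y^\top\Gamma].$$

*Proof.* Take $f(Y,\Xi)=\varepsilon\Gamma(Ym^\top+\Xi)W$ and $S_{00}=S$. By (2), $S_{tt}=S$ for all $t$, and $\frac1{D'}\sum_\mu\operatorname{div}f\to W-I$.

Let $\Delta_t=\lim_D\|v^t-v^{t-1}\|_\pi^2$. Then $\mathbb E\|\Xi^t-\Xi^{t-1}\|_\pi^2=L\Delta_t$, so
$$\Delta_{t+1}=\alpha\,\mathbb E\|f(Y,\Xi^t)-f(Y,\Xi^{t-1})\|_\pi^2\le\alpha L(\varepsilon bk_\Gamma)^2\Delta_t.$$
By (13), $\Delta_t\to0$.

Set $\Omega^t_\mu=Y_\mu m^\top+\Xi^t_\mu$. The iteration gives
$$Y_\mu m^\top+G_\mu v^t=Z(\Omega^t_\mu)+f^{t-1}_\mu-f^t_\mu,$$
$$\Big(v^t-\frac1M\sum_\mu G_\mu^\top\Gamma(\Omega_\mu^t)\Big)W=v^t-v^{t+1}+o(1).$$
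The gradient of $\mathcal R$ in $v$, for $\|\cdot\|_\pi$, is $v-\frac1M\sum_\mu G_\mu^\top\phi(Y_\mu m^\top+G_\mu v)$. By these two identities, it tends to zero at $v^t$ as $D\to\infty$ and then $t\to\infty$.

Since $S_{hh}<R^2$, the iterate $v^t$ is feasible w.h.p. Strong convexity gives $\|v^t-v(m)\|_\pi\to0$ in the same limit. The three claims follow from state evolution and (7). ∎

### A.6 Adding one head

Lemma A.6 shows that $\Phi_D(\rho)\to\Phi(\rho)$ for each finitely supported $\rho$. The same holds for $q$ and the training error. It also holds for the test error, which is a continuous function of $m$ and $v^\top v$.

**Lemma A.7.** *For finitely supported $\rho\in\mathcal P$ and $x\in B_R$, the derivative*
$$u_\rho(x)=\frac{d}{dt}\,\Phi\big((1-t)\rho+t\delta_x\big)\Big|_{t=0^+}$$
*exists. Moreover $\int u_\rho\,d\rho=0$, and for all $\rho'\in\mathcal P$,*
$$\Phi(\rho')\ge\Phi(\rho)+\int u_\rho\,d\rho'.\tag{14}$$

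*Proof.* Let $w=(m,v(m))$ represent $\rho$, and set
$$u_D(x)=\min_{|v|\le R}U_w(x,v)-\sum_h\pi_hU_w(w_h).$$
The optimality conditions give $\int u_D\,d\rho=0$. Identity (6) gives (14) for $\Phi_D$, $u_D$ and finitely supported $\rho'$.

Now add the minimizing head $(x,v)$ with weight $t$. Each residual moves by at most $\sqrt2\,t$, so (6) also gives
$$0\le\Phi_D\big((1-t)\rho+t\delta_x\big)-\Phi_D(\rho)-t\,u_D(x)\le\frac NM\,t^2.$$
Let $D\to\infty$ and then $t\to0$. The derivative exists and is the limit in probability of $u_D(x)$. Both $\Phi_D$ and $u_D$ are uniformly Lipschitz. So $\Phi$ extends continuously to $\mathcal P$, and (14) extends with it. ∎

### A.7 Conclusion of the proof

*Part 1.* The quantities (3) are limits of finite-$D$ quantities, so they do not depend on the admissible solution. They inherit the invariance and Lipschitz properties of Sec. A.3. Convexity follows from (14).

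*Part 2.* The space $(\mathcal P,W_2)$ has finite nets of finitely supported measures at every scale. By the uniform Lipschitz bound, $\Phi_D$ and both errors therefore converge uniformly over all $H$, $\pi$ and $m$. The same argument applies to $q$: couple $\rho$ with a net point, then use (12) and
$$\sum_{h,k}\pi_h\pi_k\big(w_h\cdot w_k-w'_h\cdot w'_k\big)^2\le C\|w-w'\|_\pi^2.$$

By Lemma A.3, an exact minimizer $(m,v)$ has its heads in $\mathcal B$. It minimizes $\mathcal R$ there up to $o(1)$. Hence $m$ minimizes $\Phi_D$ up to $o(1)$, and $\|v-v(m)\|_\pi=o(1)$ by strong convexity. Since $m_D=mT$, the five limits follow. Finally, $\mathcal P_H$ becomes dense in $\mathcal P$ as $H\to\infty$.

*Part 3.* If $m$ minimizes $\Phi$ at fixed $H$, then $(m,v(m))$ minimizes $\hat{\mathcal R}$ up to $o(1)$. By Lemma A.3, $m$ is interior.

The envelope theorem gives $\nabla_{m_h}\Phi_D=\pi_h\big(m_h-\frac1M\sum_\mu Y_\mu^\top\phi(Z_\mu)_h\big)$. These gradients are uniformly Lipschitz and converge by Lemma A.6. Gaussian integration by parts in $Y^0$ gives
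$$\mathbb E[Y^\top\Gamma]=\mathbb E[\theta e_1^\top\Gamma]+m^\top\mathbb E\operatorname{div}\Gamma.$$
With (2), this yields
$$\nabla_{m_h}\Phi=\pi_h\Big[\big(m^\top-a\,\mathbb E[\theta e_1^\top\Gamma]W\big)W^{-1}\Big]_{:h},\tag{15}$$
which proves (4).

For uniform weights, put
$$V=\frac W\lambda,\qquad \hat V=-\frac\alpha H\mathbb E\operatorname{div}\Gamma,\qquad \hat q=\frac\alpha{H^2}\mathbb E[\Gamma^\top\Gamma],\qquad \hat m=\frac\alpha H\mathbb E[\Gamma^\top e_1\theta^\top].$$
Equation (1) is the stationarity condition for $\ell(Z)+\frac12\operatorname{Tr}[(Z-\Omega)V^{-1}(Z-\Omega)^\top]$. This function is strictly convex because $\gamma/b>5/6$, so $Z$ is the proximal point of CDZ. Equations (2) and (4) become theirs, with $\hat V$ in the integrated-by-parts form of their appendix. The quadratic term has mean $\operatorname{Tr}(\hat qV)/(2\alpha)$, so the training errors agree too. ∎

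## B Proofs of the phase transitions

### B.1 Smoothness of the limit

At $\varepsilon=0$, equations (2) give $S=0$ and $W=W_0:=(I-a\,\mathbb E\operatorname{div}\phi(Ym^\top))^{-1}$. Then $\Phi$ reduces to the population objective
$$P(m)=a\ell(0)+\sum_h\pi_hu_0(m_h)+\frac a2\,\mathbb E\Big|\sum_h\pi_hs(Ym_h)-p\mathbf 1\Big|^2.\tag{16}$$

**Lemma B.1.** *Fix the number of heads, in either example. For small $\|m\|_\infty$ and small $\varepsilon$, the quantities (3) extend to $C^\infty$ functions of $m,\pi,a,\varepsilon$ and the $\sqrt{\nu_f}$. This holds for $a\in[0,2a_*]$ and $\eta\le1/2$, up to $\varepsilon=0$ and up to the boundary of the simplex of weights.*

*Proof.* All derivatives of $\phi$ are bounded, and $Y$ has all moments. By Gaussian interpolation, a derivative in $S$ of an expectation is the expectation of a second derivative in $\Xi$. So both sides of (2) are smooth up to the boundary of the convex set $S\succeq0$. They extend smoothly to a neighborhood of it (Whitney, 1934).

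At $\varepsilon=0$, the Jacobian of (2) in $(S,W)$ is block triangular. Its diagonal blocks are the identity and multiplication by $W_0^{-1}$, which is invertible by the proof of Lemma A.5. The implicit function theorem gives a locally unique smooth solution. By (2), admissible solutions tend to $(0,W_0)$ uniformly as $\varepsilon\to0$, so they coincide with it. ∎

By local uniqueness, these functions respect permutations of the heads. The scalar ones are also invariant under a sign change of any feature whose weight $\theta_f$ is symmetric.

### B.2 Proof of Result 4.1

**Two clusters and a test head.** Write $z=(\xi,y)$ with $\xi=x^2$, ranging over the convex set $\mathcal C=\{\xi\ge0,\ \xi+|y|^2\le R^2\}$. Define
$$\rho_z=\tfrac12\big(\delta_{(x,y)}+\delta_{(-x,y)}\big),\qquad g(z)=\Phi(\rho_z),\qquad u(z';z)=u_{\rho_z}(x',y').$$
By Lemma B.1 with three heads, $g$ and $u$ are smooth, and even in $x$ and in $x'$. A smooth even function is a smooth function of the square (Whitney, 1943). So they are smooth in $z,z'$ and the parameters.

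By (14), $g(z')\ge g(z)+u(z';z)$, with equality at $z'=z$. In the interior of $\mathcal C$, and on its boundary by continuity, it follows that
$$\nabla g(z)=\nabla_{z'}u(z';z)\big|_{z'=z}.\tag{17}$$

At $\varepsilon=\eta=0$ we have $u(\cdot\,;0)=u_0$. By (10), at the origin,
$$\partial_{\xi'}u=\tfrac12(1-a/a_*),\qquad\nabla_{y'}u=0,\qquad \nabla_{y'}^2u=\operatorname{diag}(1-a\sigma_2\nu_f)_{f\ne\star}.$$
At $a=a_*$, the inequality in (10) and the gap $\nu_f<\nu$ give $u(z';0)\ge c(\xi'^2+|y'|^2)$. The Hessians of $u(\cdot\,;0)$ and of $g$ at the origin are therefore positive definite.

By continuity there is $c_0>0$ such that, for small $R,\varepsilon,\eta$:

- if $|a-a_*|\le c_0$, then $g$ and every $u(\cdot\,;z)$ are strongly convex on $\mathcal C$;
- if $a\le a_*-c_0$, then every $u(\cdot\,;z)$ is strongly convex in $y'$ and has $\partial_{\xi'}u>0$.

Fix such an $R$, and then take $\varepsilon_0$ small.

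**Optimality among all measures.** Let $z_*=(\xi_*,y_*)$ minimize $g$ on $\mathcal C$. By (17), $z_*$ satisfies the first-order condition for minimizing $u(\cdot\,;z_*)$. In both cases above it is then the unique minimizer of that function, with value zero. In the second case, $\xi_*=0$.

By (14), $\rho_{z_*}$ minimizes $\Phi$ on all of $\mathcal P$, and every minimizer is supported on $(\pm\sqrt{\xi_*},y_*)$.

To fix the weights, consider the convex function $t\mapsto\Phi(t\delta_{(x,y)}+(1-t)\delta_{(-x,y)})$. Its second derivative at $t=1/2$ is even in $x$ and vanishes at $x=0$. It is thus $x^2$ times a smooth function. By (16), that function equals $4a\,\mathbb E|J(0)Y_{:\star}|^2>0$ when $z,\varepsilon,\eta$ vanish. So $\rho_{z_*}$ is the unique minimizer.

Result 3.1 now gives $\rho_D\to\rho_{z_*}$ whenever $\xi_*=0$, or $H$ is even, or $H\to\infty$.

**The threshold.** For $|a-a_*|\le c_0$, let $y_0$ minimize $g(0,\cdot)$, and set $\Theta=\partial_\xi g(0,y_0)$. Both are smooth in the parameters. By convexity, $\xi_*>0$ exactly when $\Theta<0$.

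At $\varepsilon=\eta=0$ we have $\Theta=\frac12(1-a/a_*)$. So for small $\varepsilon,\eta$, the function $\Theta$ has $\partial_a\Theta<0$ and a single zero $a_c=a_*+O(\varepsilon+\eta)$. Set $\alpha_c=\gamma a_c$.

For $a_c<a\le a_*+\varepsilon_0$, the point $z_*$ is close to the origin and solves $\nabla g=0$. The implicit function theorem gives, at $a_c^+$,
$$\frac{d\xi_*}{da}=-\partial_a\Theta\,\big[(\nabla^2g)^{-1}\big]_{\xi\xi}>0.$$

Let $e(z)=\bar{\mathcal E}(\rho_z)$. At $a_c$, the slope of the test error in $a$ jumps by
$$\nabla e\cdot\frac d{da}\big(z_*-(0,y_0)\big).$$
This expression is continuous in $(\varepsilon,\eta)$. At $\varepsilon=\eta=0$ we have $ae=g-\frac12(\xi+|y|^2)$, so $\nabla e=(-1/(2a_*),0)$ at the threshold. The jump is therefore negative. This proves part 2.

**Arbitrary $H\ge2$.** Let $a>a_c$ and $\rho^0=\delta_{(0,y_0)}$. Place $2\lfloor H/2\rfloor$ heads according to $\rho_{z_*}$, and any remaining head at $(0,y_0)$. By convexity,
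$$\min_{\mathcal P_H}\Phi\le\tfrac23\Phi(\rho_{z_*})+\tfrac13\Phi(\rho^0)<\Phi(\rho^0).$$
Every measure supported on $\{x=0\}$ has $\Phi\ge\Phi(\rho^0)$, by (14), (17) and convexity in $y'$. The same is true of every point mass. Indeed, $m\mapsto\Phi(\delta_m)$ is even in $x$. It is strictly convex near zero, because the last term of (16) adds the positive definite Hessian $a\,\mathbb E[Y^\top J(0)^2Y]$.

By Result 3.1, $\rho_D$ stays away from these two compact families. This completes part 1.

**The stability criterion.** Apply (15) with two heads and $m_{:\star}=(x,-x)^\top$. The variable $\theta_\star$ is centered and independent of all the others, and $\varepsilon\Gamma W=Z-\Omega$. Expand to first order in its contribution $\theta_\star e_1m_{:\star}^\top$ to $\Omega$. At $x=0$, the vector $e_-$ is an eigenvector of the matrices involved, by symmetry. We obtain
$$2\Theta=\frac{1-\alpha\nu\,e_-^\top\mathbb E[\partial Z_{1:}/\partial\Omega_{1:}-I]\,e_-}{e_-^\top We_-},$$
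which proves part 3. ∎

### B.3 Proof of Result 4.2

**Rescaling.** Set $\vartheta=\theta/\sqrt\nu$, $\tilde m=\sqrt\nu\,m$ and $\tilde a=\nu a\in[0,1/\sigma_2]$. Regime (A) reads $\sqrt\varepsilon+\sqrt{aL}\le1$, so it holds for large $\nu,\gamma$. Take $R=2\sqrt{a_*}$, so that $\tilde m$ ranges over a fixed compact set. We have
$$Ym^\top=(e_1\vartheta^\top+\nu^{-1/2}Y^0)\tilde m^\top,\qquad \nu\Phi=\tilde a\,\mathbb E\Big[\ell(Z)+\frac\varepsilon2\|\Gamma W\|_\pi^2\Big]+\frac12\|\tilde m\|_\pi^2.$$

As $\varepsilon,a\to0$, we have $\varepsilon b\to0$ and $aLk_\Gamma\to0$, so admissible solutions tend to $(0,I)$. The proof of Lemma B.1 then applies with parameters $\tilde m,\tilde a,\varepsilon,\nu^{-1/2},\eta/\sqrt\nu$. As the last three tend to zero, we get, in $C^2$ with respect to $(\tilde m,\tilde a)$,
$$\nu\Phi-\tilde a\,\ell(0)\to\tilde P:=\tfrac12\|\tilde m\|_\pi^2-\tilde a\,\mathcal G(\tilde m),\qquad\bar{\mathcal E}\to\ell(0)-\mathcal G(\tilde m).$$
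Here, with $\sigma(t)=e^t/(e^t+L-1)$,
$$\mathcal G=\mathbb E\Big[\bar\sigma-\frac{\bar\sigma^2}{2(1-p)}\Big],\qquad\bar\sigma=\frac1H\sum_h\sigma(\vartheta\cdot\tilde m_h)-p.$$
The Hessian of $\tilde P$ at zero is at least $(1-\tilde a\sigma_2)\|\cdot\|_\pi^2$.

**A lower minimum appears before the instability.** Place two heads at $\pm xe_\star$ and the others at zero. Then $\bar\sigma=\frac2H\chi_{x\vartheta_\star}(p)$. Expanding (9) gives
$$\mathcal G=\frac{\sigma_2x^2}H+\frac{\sigma_2\,\mathbb E\vartheta_\star^4}{12H^2L^2}\Big[H(L^2-12L+12)-6(L-2)\Big]x^4+O(x^6).$$
Also $\frac12\|\tilde m\|_\pi^2=x^2/H$. By (5), $\min\tilde P<0$ at $\tilde a=1/\sigma_2$. The same then holds at $\tilde a=\omega/\sigma_2$ for some $\omega<1$.

**A single crossing.** For $\tilde a\le\omega/\sigma_2$, the function $\nu\Phi$ is strongly convex on a fixed ball $\|\tilde m\|_\pi\le\varrho$. Its minimizer $\tilde m^0$ on that ball tends to zero, and has equal rows by symmetry. This proves part 3.

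For $\|\tilde m\|_\pi\ge\varrho$, let $\Delta(\tilde m,\tilde a)=\nu\Phi(\tilde m)-\nu\Phi(\tilde m^0)$. Uniformly,
$$\Delta=\tilde P+o(1),\qquad\partial_{\tilde a}\Delta=-\mathcal G(\tilde m)+o(1).$$
Wherever $\Delta\le0$, we have $\mathcal G\ge\sigma_2\varrho^2/4=:3c$, and hence $\partial_{\tilde a}\Delta<0$.

The minimum of $\Delta$ over $\tilde m$ is positive at $\tilde a=0$ and negative at $\tilde a=\omega/\sigma_2$. It therefore vanishes at exactly one point, which defines $\alpha_c$. Below it, $\tilde m^0$ is the unique global minimizer, and $\bar{\mathcal E}=\ell(0)+o(1)$. Above it, every minimizer has $\mathcal G\ge3c$. Result 3.1 gives both bounds on the test error.

**Specialization.** Suppose all rows of $\tilde m$ are equal and $\mathcal G>0$. Flip the sign of one row. The new $\bar\sigma$ is a proper convex combination of the old values at $\vartheta$ and $-\vartheta$, which differ with positive probability. Since the limiting law of $\vartheta$ is symmetric, strict concavity shows that $\mathcal G$ increases.

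So no such point minimizes $\tilde P$. By compactness, no minimizer of $\Phi$ above $\alpha_c$ has all rows equal, once the three small parameters are small enough. Result 3.1 completes the proof. ∎

### B.4 Proof of Result 4.3

It suffices to prove the claim for the minimizers of $\Phi$ along any sequence with $\kappa\to0$, $\varepsilon=o(\kappa^2)$ and $t$ convergent. Such a sequence eventually lies in regime (B). By Lemma B.1, $\Phi-P=O(\varepsilon)$ in $C^2$.

**Landau expansion.** Write
$$m_h=\sqrt\kappa\,x_h+\kappa y,\qquad\sum_hx_h=0,\qquad Q=\frac1H\sum_hx_hx_h^\top.$$
At a minimizer, (11) and (16) show that $m=O(\sqrt\kappa)$ and that the last term of (16) is $O(\kappa^2)$. The vector inside that term is $\kappa J(0)Yy+O(\kappa)$ in $L^2$. So both $x$ and $y$ are bounded.

For bounded $x,y$, the same vector equals $\kappa[J(0)Yy+\mathsf B(Q)]+O(\kappa^{3/2})$, where
$$\mathsf B(Q)=\frac1{2H}\sum_h\nabla^2s(0)[Yx_h,Yx_h].$$
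The two terms are orthogonal in $L^2$ by parity.

At $\kappa=0$ the columns of $Y$ are i.i.d. Gaussian vectors, so we may rotate $Q$ to diagonal form. Then $\mathsf B(Q)=\sum_fQ_{ff}\mathsf B_f$, where the $\mathsf B_f$ are i.i.d. and not constant. Hence $\mathbb E|\mathsf B(Q)|^2$ is a nonnegative multiple of $(\operatorname{Tr}Q)^2$ plus a positive multiple of $\operatorname{Tr}(Q^2)$. Also $\psi$ is radial on $\mathbb R^F$, with a negative quartic coefficient by (10).

Taylor's theorem now gives $\kappa^{-2}(\Phi-a\ell(0))\to\mathcal Q$ in $C^2$ on bounded sets, where
$$\mathcal Q=\frac12\sum_f(d_f-t)Q_{ff}+c_1(\operatorname{Tr}Q)^2+c_2\operatorname{Tr}(Q^2)+\frac{c_3}H\sum_h|x_h|^4+c_4|y|^2.$$
The constants depend on $L$ and $\nu$, with $c_1\ge0$ and $c_2,c_3,c_4>0$.

**Minimizers of $\mathcal Q$.** We have $\frac1H\sum_h|x_h|^4\ge(\operatorname{Tr}Q)^2$, with equality exactly when all $|x_h|$ agree. The resulting lower bound is strictly convex in $Q$. Its minimizer $Q^*$ over $Q\succeq0$ is diagonal, and is given by
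$$Q^*_{ff}=\frac{(\mu-d_f)_+}{4c_2},\qquad t=\mu+\beta\sum_f(\mu-d_f)_+,\qquad\beta=\frac{c_1+c_3}{c_2}.$$
Thus $\mu-d_f$ has the sign of $t-t_f$.

This bound is attained by centered vectors of equal norm.

- If $H$ is a power of two and $H>F$, take $F$ nonconstant columns of the Sylvester–Hadamard matrix, and scale column $f$ by $\sqrt{Q^*_{ff}}$.
- If $H$ is even and $H\ge2F$, take an $(H/2)\times F$ matrix whose rows have second moment $Q^*$. Every symmetric matrix is orthogonally similar to one with constant diagonal, so a left rotation makes the row norms equal. Use these rows and their negatives.

Every minimizer of $\mathcal Q$ therefore has $y=0$, $Q=Q^*$ and $|x_h|^2=\operatorname{Tr}Q^*$ for all $h$. Minimizers of $\Phi$ approach this set. They thus have $m_{:f}\neq0$ for $t>t_f$.

**The remaining overlaps vanish exactly.** At a minimizer of $\mathcal Q$, perturb the variables $(x_{:f},y_f)$ with $t<t_f$. Using $|x_h|^2=\operatorname{Tr}Q^*$, the second-order change is at least
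$$\sum_{f:\,t<t_f}\Big[\tfrac12(d_f-\mu)Q_{ff}+c_4y_f^2\Big],$$
which is positive definite. By $C^2$ convergence, $\Phi$ is strictly convex in these variables on a fixed neighborhood of that minimizer. It is also even in them, so they vanish at every minimizer of $\Phi$. Result 3.1 transfers both conclusions to $m_D$. ∎
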